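\documentclass{article}

\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}

\newcommand{\AAA}{{\mathcal A}}
\newcommand{\DA}{\partial {\mathcal A}}
\newcommand{\PP}{{\mathcal P}}
\newcommand{\TT}{{\mathcal T}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\BB}{{\mathbb B}}
\newcommand{\ee}{\varepsilon}
\newcommand{\tg}{\tilde g}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\Int}{\mathsf{int}}
\DeclareMathOperator*{\esup}{ess\,sup}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pr}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\title{\textbf{Generic exponential convergence and Lipschitz stability of admissible sets for fully actuated systems with a strongly convex mixed constraint}}
\author{Claude}
\date{Autonomous unpublished manuscript}

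\begin{document}
\maketitle

\begin{abstract}
We study the \emph{admissible set} of a smooth, fully actuated control-affine system of any dimension, subject to one smooth mixed constraint that is coercive and strongly convex in the control. We prove that this set is generically well conditioned: the finite horizon admissible sets converge to it exponentially fast in the Hausdorff distance, and it depends on the constraint in a Lipschitz way. Generic means that this holds after adding to the constraint any function of the state taken from an open and dense set in the $C^1$ topology. No rank condition is imposed where the set of admissible controls shrinks to a point, and the drift is arbitrary. For smooth generic constraints we deduce final conditions for every curve of the \emph{barrier}, including those that never reach the boundary of the constraint set.
\end{abstract}

\paragraph{Keywords}
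mixed constraints, admissible set, viability kernel, barrier, generic properties, convergence rate.

\section{Introduction}

The \emph{admissible set} $\AAA$ of a constrained system, also called its viability kernel \cite{Aubin}, collects the states from which the constraints can be met for ever. De Don\'a and L\'evine \cite{DL}, for pure constraints, and Esterhuizen and L\'evine \cite{EL}, for mixed ones, proposed to construct the part of its boundary called the \emph{barrier}. Their method integrates a minimum principle backwards from the set $G_0$ at which the last admissible controls disappear.

Any computation of $\AAA$, by this method or by another, runs for a finite time and uses inexact data. One therefore needs to know how fast the finite horizon sets $\AAA_T$ approach $\AAA$, and how far $\AAA$ moves when the constraint is perturbed. For a given system the answers may be bad: convergence can be slow, and $\AAA$ can jump (Section~\ref{sec:examples}). Moreover, a barrier curve need not reach $G_0$ at all, and the final condition of \cite{EL} then does not apply.

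We show that slow convergence and jumps are exceptional in the following class: smooth control-affine systems with as many independent inputs as states, and a single smooth, coercive constraint $g(x,u)\le 0$ whose Hessian in $u$ is positive definite. After a $C^1$-generic function of $x$ has been added to $g$, either $\AAA$ is empty and remains so under small perturbations, or
\begin{equation}\label{eq:headline}
d_H(\AAA'_T,\AAA)\le C\big(\sup|g'-g|+e^{-\kappa T}\big)
\end{equation}
for all large $T$ and every constraint $g'$ uniformly close to $g$. Here $d_H$ is the Hausdorff distance and $\AAA'_T$ is the finite horizon set of $g'$.

The closest earlier results known to us are qualitative, conditional or two-dimensional. Saint-Pierre \cite{SP} proved that discrete viability kernels converge, without a rate. Rieger \cite{Rieger} obtained rates under a shadowing hypothesis. Continuity of control sets outside a countable set of control ranges is treated by Colonius and Kliemann \cite{CK}, and Davydov \cite{Davydov} proved structural stability of generic control systems on surfaces. Extremal flows on the boundaries of invariant sets are studied in \cite{KLR}. For multiplier rules at points where a mixed constraint loses rank, see Dmitruk and Osmolovskii \cite{DO}, who follow Dubovitskii and Milyutin, and Becerril and Cortez \cite{BC}. We know of no earlier generic estimate of the form \eqref{eq:headline} for nonlinear systems in arbitrary dimension.

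Within the class above, our contributions are as follows.
\begin{itemize}
\item We identify the obstruction to \eqref{eq:headline}. Under two nondegeneracy conditions that hold at almost every level of the constraint, it is a complete extremal on the barrier with a bounded adjoint (Proposition~\ref{pr:criterion} and Corollary~\ref{cor:equiv}). The criterion is in the spirit of Robinson's stability theory for inequalities \cite{Robinson} and of the Sacker--Sell theory of dichotomies \cite{SS}.
\item We remove this obstruction by a $C^1$-small perturbation (Theorem~\ref{thm:main}). The main difficulty is that barrier curves may graze $G_0$ infinitely often, and the extremal equations are singular there. We first flatten $G_0$ along the drift, which makes bounded adjoints vanish to high order on $G_0$. We then perturb by the distance to $\AAA$. If the obstruction survived both steps, $\AAA$ would grow with the level faster than a monotone family of bounded sets can at a typical level.
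\item For smooth generic constraints we obtain a final condition on every barrier curve (Theorem~\ref{thm:barrier}). Either the curve meets $G_0$ tangentially and the direction of the adjoint tends to the outer normal, or it never meets $G_0$ and the adjoint decays exponentially.
\end{itemize}
The notion of genericity, by addition of a potential, is Ma\~n\'e's \cite{Mane}. Changing an exponent by a small perturbation is familiar from Franks' lemma \cite{Franks}.

Section~\ref{sec:systems} gives the assumptions. Section~\ref{sec:admissible} defines stability and studies the dependence of $\AAA$ on the level. Section~\ref{sec:boundary} describes the barrier and proves the criterion. The main theorem is proved in Section~\ref{sec:generic} and the final conditions in Section~\ref{sec:equation}. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusion}, and a duality argument is deferred to Appendix~\ref{app:dual}.

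\section{Fully Actuated Systems with a Mixed Constraint}\label{sec:systems}

Let $x,u\in\RR^n$, let the controls be measurable, and consider
\begin{equation}\label{eq:system}
\dot x=f_0(x)+B(x)u,\qquad g(x(t),u(t))\le 0\quad\text{for a.e. } t.
\end{equation}
Smooth means $C^\infty$. Our assumptions are:
\begin{description}
\item[(A1)] $f_0$ and $B$ are smooth, and $B(x)$ is invertible for every $x$.
\item[(A2)] $g:\RR^n\times\RR^n\to\RR$ is smooth, and $g_{uu}$ is everywhere positive definite.
\item[(A3)] $g(x,u)\to+\infty$ as $|x|+|u|\to\infty$.
\end{description}
Taking the velocity as the new input preserves (A2) and (A3), so from now on $\dot x=u$. An \emph{arc} is a Lipschitz curve, and it is \emph{feasible} if $g(x,\dot x)\le0$ a.e. We write $g_x$ and $g_u$ for the partial gradients, $\BB$ for the closed unit ball, and $C$ for constants that may change from line to line.

The function $g(x,\cdot)$ has a unique minimiser $X(x)$, which is smooth in $x$. We call $X$ the \emph{drift}. As in \cite{EL}, put $\tg(x)\triangleq\min_u g(x,u)$. With $h\triangleq-\tg$, define
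$$G\triangleq\{h\ge0\},\qquad G_0\triangleq\{h=0\},\qquad G_-\triangleq\{h>0\}.$$
The set $G$ is compact. On $G_0$ the only admissible control is $X(x)$, and $g_u$ vanishes there, so the rank condition of \cite{EL} fails. We write $Xh$ and $X^2h$ for the first two Lie derivatives of $h$ along $X$.

On compact sets, $g+h$ and $|g_u|^2$ are both comparable to $|u-X(x)|^2$. Also $\nabla h=-g_x(x,X(x))$. Hence there is $C_1\ge1$ such that, on $\{g\le0\}$,
\begin{equation}\label{eq:basic}
\max\{|u-X|,\ |g_u|,\ |g_x+\nabla h|\}\le C_1\sqrt h,\qquad h\le C_1^2\,(|g_u|^2+|g|).
\end{equation}
In particular, along a feasible arc,
\begin{equation}\label{eq:hdot}
|\dot h-Xh|\le C\sqrt h,\qquad \Big|\frac{d}{dt}Xh\Big|\le C.
\end{equation}

A \emph{potential} is an element of the Banach space $\PP$ of $C^1$ functions $\phi:\RR^n\to\RR$ with $\|\phi\|\triangleq\sup|\phi|+\sup|\nabla\phi|<\infty$. Replacing $g$ by $g+\phi$ leaves $X$ unchanged and replaces $h$ by $h-\phi$. We choose $C_1$ so that \eqref{eq:basic} holds for all $g+\phi$ with $\|\phi\|\le1$.

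\section{The Admissible Set: Dependence on the Level}\label{sec:admissible}

Let $\AAA_T$ be the set of initial points of feasible arcs defined on $[0,T]$, and $\AAA$ the corresponding set for $[0,\infty)$. A feasible arc on $[0,\infty)$ is called \emph{admissible}, and it stays in $\AAA$. We write $\AAA_T^\psi$ and $\AAA^\psi$ for the sets of the constraint $g+\psi\le0$, and $\AAA_T(c)$ and $\AAA(c)$ for those of $g\le c$. The next definition applies to any constraint satisfying (A2)--(A3), and also to its sum with a potential.

\begin{defn}\label{def:stable}
The constraint $g$ is \emph{stable} if there are $\delta,C,\kappa,T_0>0$ such that, for all potentials $\psi,\psi'$ of norm at most $\delta$,
\begin{align}
\AAA^{\psi'}&\subset\AAA^{\psi}+C\sup|\psi-\psi'|\;\BB,\label{eq:L}\\
\AAA^{\psi}_T&\subset\AAA^{\psi}+Ce^{-\kappa T}\,\BB\qquad\text{for all }T\ge T_0.\label{eq:E}
\end{align}
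\end{defn}

Following \cite{DL,EL}, we use the value function
$$V(p)\triangleq\inf\big\{\esup_{t\ge0}g(x(t),\dot x(t)) : x \text{ an arc},\ x(0)=p\big\},$$
and write $V^\psi$ for that of $g+\psi$. The sublevel sets of $g$ are compact and their sections in $u$ are convex. By the standard closure theorem for differential inclusions \cite{Aubin}, inequalities between $g(x,\dot x)$ and a continuous function of $x$ therefore pass to locally uniform limits of arcs. It follows that the infimum is attained, that $\AAA(c)=\{V\le c\}$ is compact, and that
\begin{equation}\label{eq:intersection}
\AAA=\bigcap_{T>0,\ c>0}\AAA_T(c).
\end{equation}
Clearly $|V^\psi-V^{\psi'}|\le\sup|\psi-\psi'|$. Adding $\max(1-t,0)(p'-p)$ to an optimal arc from $p$ shows that $V^\psi$ is locally Lipschitz, uniformly for $\psi$ in bounded subsets of $\PP$. In particular $\DA\subset\{V=0\}$, the boundary being taken in $\RR^n$.

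\begin{defn}
A smooth constraint $g$ is \emph{nondegenerate} if $\nabla h\ne0$ on $G_0$ and $\{V=0\}=\DA$.
\end{defn}

\begin{lem}\label{lem:levels}
Assume (A1)--(A3). For almost every $c\in\RR$, the constraint $g-c$ is nondegenerate, and there is $C$ such that
\begin{equation}\label{eq:holder}
\AAA(c+\ee)\subset\AAA(c)+C\ee^{1/(n+1)}\,\BB\qquad\text{for all small }\ee>0.
\end{equation}
\end{lem}

\begin{proof}
The critical values of $h$ form a null set by Sard's theorem. A point of $\{V=c\}$ interior to $\AAA(c)$ is a local maximum of $V$, and $V$ has only countably many local maximum values. This gives the first assertion.

For the second, restrict the levels to a bounded interval. Put $\ee_j=2^{-j}$ and $r_j=\ee_j^{1/(n+1)}$. Call $i\in\ZZ$ bad if some $p_i\in\AAA((i+2)\ee_j)$ lies outside $\AAA(i\ee_j)+r_j\BB$. If $i$ and $i'\ge i+2$ are bad, then $p_i\in\AAA(i'\ee_j)$, so $|p_i-p_{i'}|>r_j$. The $p_i$ lie in a fixed bounded set, hence there are at most $Cr_j^{-n}$ bad indices. The corresponding intervals $[i\ee_j,(i+1)\ee_j)$ have total length at most $Cr_j$, which is summable in $j$. Thus almost every $c$ avoids them for all large $j$, and then $\AAA(c+\ee_j)\subset\AAA(c)+r_j\BB$.
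\end{proof}

\section{Boundary of the Admissible Set}\label{sec:boundary}

Throughout this section (A1)--(A3) hold. The \emph{barrier} is the set $\DA\cap G_-$.

\subsection{Extremals and Tangent Balls}

An \emph{extremal} is a pair $(x,\lambda)$, with $x(t)\in G_-$ and $\lambda(t)\ne0$, such that for some $\mu(t)>0$
\begin{equation}\label{eq:extremal}
g(x,\dot x)=0,\qquad \lambda=-\mu\,g_u(x,\dot x),\qquad \dot\lambda=-\mu\,g_x(x,\dot x).
\end{equation}
The first two relations say that $\dot x=\hat u(x,\lambda)$, where $\hat u(x,\lambda)$ is the unique minimiser of $\lambda\cdot u$ subject to $g(x,u)\le0$. Extremals are thus the integral curves of a smooth vector field on $G_-\times(\RR^n\setminus\{0\})$. Along an extremal we put
$$\nu\triangleq\lambda/|\lambda|,\qquad \varrho\triangleq|g_u|,\qquad d\tau\triangleq dt/\varrho.$$
By \eqref{eq:basic}, $C_1^{-1}\sqrt h\le\varrho\le C_1\sqrt h$. In the \emph{intrinsic time} $\tau$, the adjoint equation reads
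\begin{equation}\label{eq:tau}
d\lambda/d\tau=-|\lambda|\,g_x.
\end{equation}
At a finite end of the interval of a maximal extremal, $x$ tends to a point of $G_0$. We call a maximal extremal \emph{complete} if $\tau$ ranges over all of $\RR$. An extremal with $x(t)\in\DA$ for all $t$ is a \emph{barrier extremal}.

By \eqref{eq:extremal}, $\frac{d}{dt}(\lambda\cdot\xi)=-\mu(g_x\cdot\xi+g_u\cdot\dot\xi)$ for every arc $\xi$. If $|\xi|,|\dot\xi|\le1$, Taylor's formula gives
\begin{equation}\label{eq:variation}
g(x+\xi,\dot x+\dot\xi)\le-\frac{\varrho}{|\lambda|}\,\frac{d}{dt}(\lambda\cdot\xi)+C\,(|\xi|^2+|\dot\xi|^2).
\end{equation}

The next two lemmas are versions of known facts: semi-permeability \cite{Quincampoix,EL}, and the interior sphere property of attainable sets \cite{CF}. For the second we need the dependence of the radius on $h$.

\begin{lem}\label{lem:pmp}
A feasible arc $x:[s,t]\to G_-$ with $x(s)\in\DA$ and $x(t)\in\AAA$ is the state component of a barrier extremal.
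\end{lem}

\begin{proof}
For $x\in G_-$ and a unit vector $v$, let $r(x,v)>0$ solve $g(x,X(x)+rv)=0$. In $G_-$, feasible arcs are the solutions of
$$\dot x=F(x,w)\triangleq X(x)+r(x,w/|w|)\,w,\qquad |w|\le1,$$
and $F$, $F_x$ are continuous. If some point of the arc were interior to $\AAA$, the same control $w(\cdot)$ would steer a neighbourhood of $x(s)$ into $\AAA$. Hence the arc lies in $\DA$.

On any short subinterval, the initial point is therefore on the boundary of the set attainable from the final point in reversed time. The maximum principle for boundary points of attainable sets \cite[Chapter 4]{LM} gives $\lambda\neq0$ such that $\dot\lambda=-F_x^T\lambda$ and $w$ minimises $\lambda\cdot F$. So $|w|=1$ and $\lambda=-\mu g_u$ with $\mu>0$. Differentiating $g(x,F(x,w))=0$ in $x$ gives $\dot\lambda=-\mu g_x$. Since $\nu$ is determined by $(x,\dot x)$, these local adjoints can be patched together.
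\end{proof}

\begin{lem}\label{lem:balls}
There are $\theta_0,\theta_1>0$ with the following property. Let $0<\eta\le1$, $R=\theta_1\eta^2$, and $p\in\DA$ with $h(p)\ge\eta$.
\begin{description}
\item[(i)] $\AAA$ contains a closed ball of radius $R$ whose boundary passes through $p$.
\item[(ii)] If $p=x(t)$ for a barrier extremal defined on $[t-\theta_0\eta,t]$, then the open ball of radius $R$ centred at $p+R\nu(t)$ does not meet $\AAA$.
\end{description}
\end{lem}

\begin{proof}
Choose $\theta_0$ so that $h\ge\eta/2$ within time $\theta_0\eta$ of $p$ on any feasible arc. For (ii), normalise $|\lambda(t)|=1$. On the given interval, $|\lambda|$ is then comparable to $1$ and $|\dot\lambda|\le C/\sqrt\eta$. Let $l$ increase affinely from $0$ to $1$ on this interval. For a vector $w$ with $\alpha\triangleq\nu(t)\cdot w>0$, put
$$\xi=l\,\big(w+(\alpha-\lambda\cdot w)\,\lambda/|\lambda|^2\big).$$
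Then $\xi$ runs from $0$ to $w$, with $\lambda\cdot\xi=l\alpha$ and $|\xi|+|\dot\xi|\le C|w|/\eta$. Suppose that $|w|^2<2R\alpha$, which says that $p+w$ is in the open ball. If $\theta_1$ is small, \eqref{eq:variation} applies and gives
$$g(x+\xi,\dot x+\dot\xi)\le-\alpha/C+C|w|^2/\eta^2<0.$$
The inequality is strict, so all points near $x(t-\theta_0\eta)$ can be steered feasibly to $p+w$. Some of them are outside $\AAA$, hence $p+w\notin\AAA$.

For (i), an admissible arc from $p$ is an extremal on $[0,\theta_0\eta]$ by Lemma~\ref{lem:pmp}. Repeat the construction with $|\lambda(0)|=1$, with $l$ decreasing from $1$ to $0$, and with $\alpha=\nu(0)\cdot w<0$. It steers every point of the open ball of radius $R$ centred at $p-R\nu(0)$ to $x(\theta_0\eta)\in\AAA$.
\end{proof}

\begin{cor}\label{cor:normal}
Let $t$ be an interior time of a barrier extremal, and let $d$ be the distance to $\AAA$. Then $\lambda(t)\cdot\dot x(t)=0$. Moreover $\nabla d(y)\to\nu(t)$ as $y\to x(t)$ through points outside $\AAA$ at which $d$ is differentiable.
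\end{cor}

\begin{proof}
Take $\eta$ small. The curve $x$ avoids the ball of (ii), so it is tangent to it. Next let $p$ be the point of $\AAA$ nearest to $y$. The ball given by (i) at $p$ must be centred at $p-R\nabla d(y)$. It does not meet the ball of (ii) at $x(t)$, so
$$|p-x(t)-R(\nabla d(y)+\nu(t))|\ge2R.$$
As $p\to x(t)$, the sum of the unit vectors $\nabla d(y)$ and $\nu(t)$ has norm tending to $2$.
\end{proof}

\subsection{Behaviour near $G_0$}

\begin{lem}\label{lem:ends}
\begin{description}
\item[(i)] If a feasible arc passes through $z\in G_0$ at an interior time, then $Xh(z)=0$.
\item[(ii)] Let an extremal tend to $z\in G_0$ in finite time. If $Xh(z)=0$, or if $\lambda\to0$, then $\tau$ is unbounded at that end.
\item[(iii)] There is $C_0$ such that $|Xh|\le C_0\sqrt h$ along every complete extremal. Conversely, a maximal extremal that satisfies an inequality of this form in a neighbourhood of $G_0$ is complete.
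\end{description}
\end{lem}

\begin{proof}
(i) By \eqref{eq:hdot}, $h(x(\cdot))$ has derivative $Xh(z)$ at that time, and it has a minimum there.

(ii) Suppose $Xh(z)=0$, and let $H(r)$ be the maximum of $h$ within time $r$ of the end. By \eqref{eq:hdot}, $H(r)\le Cr^2+Cr\sqrt{H(r)}$. Hence $H(r)\le Cr^2$ and $\int dt/\sqrt h$ diverges. If $\lambda\to0$, use the boundedness of $d\log|\lambda|/d\tau$, which follows from \eqref{eq:tau}.

(iii) Let $C$ be the constant in \eqref{eq:hdot}, and take $C_0\ge4C$ with $C_0^2\ge8C$. Suppose $Xh=-P$ at some time, with $P>C_0\sqrt h$. For a further time $P/(2C)$ we have $Xh\le-P/2$, and so $\dot h\le-P/4$ while the extremal exists. Thus $h$ reaches $0$ within time $4P/C_0^2\le P/(2C)$, and $\int dt/\sqrt h<\infty$. The extremal is not complete. The case $Xh>C_0\sqrt h$ is the same in reversed time. Conversely, $|Xh|\le C_0\sqrt h$ makes $d\log h/d\tau$ bounded, so $h$ cannot reach $0$ in finite intrinsic time.
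\end{proof}

From now on we fix
$$\beta\triangleq2n+3.$$

\begin{defn}\label{def:shallow}
A smooth constraint is \emph{shallow} if there is $\gamma>0$ such that, with $b\triangleq\gamma/(2C_1)$,
$$|\nabla h|>\gamma\ \text{ on }G_0,\qquad X^2h<\frac{b^2}{2\beta}\ \text{ on }G_0\cap\{Xh=0\}.$$
\end{defn}

For a shallow constraint, bounded adjoints vanish to order $\beta$ on $G_0$. We need this fact with a weight.

\begin{pr}\label{pr:collar}
Let $g$ be shallow. There is $C$ with the following property. Let $(x,\lambda)$ be a complete extremal, let $\omega$ be continuous with $|\omega|\le\gamma/4$, and suppose that $\Lambda\triangleq|\lambda|\exp(-\int\omega\,d\tau)$ is bounded. Then
\begin{equation}\label{eq:collar}
\Lambda(t)\le C\,h(x(t))^{\beta}\,\sup\Lambda\qquad\text{for all }t.
\end{equation}
\end{pr}

\begin{proof}
It suffices to consider times at which $x$ is in a collar $\{0<h<h_0\}$, with $h_0$ small. There $|\nabla h|\ge\gamma$. Put $N=\nabla h/|\nabla h|$ and $q=\nu\cdot N$. From \eqref{eq:basic} and \eqref{eq:tau},
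\begin{equation}\label{eq:q}
\frac{dq}{d\tau}=|\nabla h|(1-q^2)+O(\sqrt h),\qquad
\frac{d\log\Lambda}{d\tau}=|\nabla h|\,q-\omega+O(\sqrt h).
\end{equation}
Let $q_0=1-1/(8C_1^4)\ge7/8$. If $h_0$ is small, $dq/d\tau$ has a positive lower bound where $|q|\le q_0$. Also $\frac{d}{dt}Xh=X^2h+O(\sqrt h)$, and $|Xh|\le C_0\sqrt{h_0}$ by Lemma~\ref{lem:ends}. By shallowness and compactness we may therefore assume that
\begin{equation}\label{eq:slow}
\frac{d}{dt}Xh\le\frac{b^2}{2\beta}
\end{equation}
in the collar. Let $s$ be a time at which $x$ is in the collar.

\emph{Case $q(s)\ge q_0$.} The inequality $q\ge q_0$ persists until $x$ leaves the collar. During this time $d\log\Lambda/d\tau\ge\gamma/2$, for $h_0$ small, and so
\begin{equation}\label{eq:growth}
\frac{d}{dt}\log\Lambda\ge\frac{b}{\sqrt h}.
\end{equation}
Since the extremal is complete and $\Lambda$ is bounded, $x$ does leave the collar, at a point where $h=h_0$.

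Convexity in $u$ gives $-h=g(x,X)\ge g_u\cdot(X-\dot x)=\varrho\,\nu\cdot(\dot x-X)$. Hence $\nu\cdot(\dot x-X)\le-\sqrt h/C_1$. Since $|N-\nu|\le1/(2C_1^2)$, it follows that $N\cdot(\dot x-X)\le-\sqrt h/(2C_1)$. Therefore
\begin{equation}\label{eq:descent}
\dot h\le Xh-b\sqrt h.
\end{equation}
Put $S=\max\{\sqrt h,\ Xh/b\}$. When the first term is the larger, $\dot h\le0$ by \eqref{eq:descent}. Together with \eqref{eq:slow}, this gives $\dot S\le b/(2\beta)$ a.e. Then \eqref{eq:growth} yields
$$\frac{d}{dt}\log\Lambda\ge\frac bS\ge2\beta\,\frac{\dot S}{S}.$$
So $\Lambda/S^{2\beta}$ is nondecreasing up to the exit, where $S\ge\sqrt{h_0}$. As $S(s)\le C\sqrt{h(x(s))}$, we obtain \eqref{eq:collar} at time $s$.

\emph{Case $q(s)\le-q_0$.} The pair $(x(-t),-\lambda(-t))$ is a complete extremal of $g(x,-u)$. This constraint has drift $-X$, so it is shallow too. The signs of $q$ and $\omega$ are reversed, and the first case applies.

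\emph{Case $|q(s)|<q_0$.} Within a bounded intrinsic time, either $q$ reaches $q_0$ or $x$ leaves the collar. Both $\log h$ and $\log\Lambda$ have bounded derivatives in $\tau$, so \eqref{eq:collar} at that later time implies it at time $s$, with a larger constant.
\end{proof}

\begin{rem}\label{rem:local}
The proofs of Lemma~\ref{lem:ends}(iii) and Proposition~\ref{pr:collar} can be carried out in an arbitrarily thin collar, and their constants are unaffected by adding a small constant to $g$. So let $g$ be shallow, and consider smooth constraints $g+\phi_k$ that equal $g-c_k$ for $x$ outside a fixed compact subset of $G_-$, with $c_k\to0$. Suppose that $h-\phi_k$ is bounded below by a positive constant on this subset. Then, for large $k$, both estimates hold for these constraints near $G_0$, with constants independent of $k$.
\end{rem}

\subsection{A Criterion for Stability}

\begin{defn}
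A \emph{critical extremal} is a complete barrier extremal whose adjoint is bounded.
\end{defn}

For $\delta\ge0$, let $\TT_\delta$ be the class of arcs $y$ such that
$$g(y,\dot y)\le V(y)+\delta\ \text{ a.e.},\qquad V(y)\le\delta.$$
The following lemma is proved in Appendix~\ref{app:dual}. Its point is that $K$ depends neither on the arc nor on its duration.

\begin{lem}\label{lem:dual}
Let $g$ be nondegenerate and have no critical extremal. There is $K$ such that, for every $L\ge1$ and every $x\in\TT_0$ defined on $[0,L]$, there are a number $M\ge0$ and an arc $\xi$ with $|\xi|\le K$ and
\begin{equation}\label{eq:mfcq}
Mg+g_x\cdot\xi+g_u\cdot\dot\xi\le-1\qquad\text{a.e. along }x.
\end{equation}
\end{lem}

\begin{pr}\label{pr:criterion}
A nondegenerate constraint with no critical extremal is stable.
\end{pr}

\begin{proof}
\emph{Step 1.} We show that there are $\delta_0,K_1>0$ such that every $y\in\TT_{\delta_0}$ defined on $[0,\infty)$ admits an arc $\zeta$ with $|\zeta|,|\dot\zeta|\le K_1$ and
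\begin{equation}\label{eq:zeta}
g_x\cdot\zeta+g_u\cdot\dot\zeta\le-3\qquad\text{a.e. where }g(y,\dot y)\ge-2\delta_0.
\end{equation}
By (A2), there is $C_2$ such that $g+C_2|x|^2$ is convex on a ball containing $\{g\le1\}$. Let $\Gamma\ge1$ bound $|g_u|$ on $\{g\le 1\}$, and put $L=32(K+1)\Gamma$.

Let $x\in\TT_0$ be defined on $[0,L]$, and take $\xi$ from Lemma~\ref{lem:dual}. For a small $\eta>0$, depending on $x$, the arc $\tilde x=x+\eta\xi$ satisfies $g\le-\eta/2$, and $C_2(K+1)^2\eta\le1/8$. Let $y$ be any arc with $g(y,\dot y)\le1$ and $\sup|y-x|<\eta$, and put $\zeta=(\tilde x-y)/\eta$. Then $|\zeta|\le K+1$ and $|\dot\zeta|\le C/\eta$. Convexity gives, along $y$,
$$g_x\cdot\zeta+g_u\cdot\dot\zeta\le\frac{g(\tilde x,\dot{\tilde x})-g(y,\dot y)}{\eta}+C_2(K+1)^2\eta,$$
and the right-hand side is at most $-1/4$ where $g(y,\dot y)\ge-\eta/8$.

On $[0,L]$, the classes $\TT_\delta$ are compact for the uniform norm, and they decrease to $\TT_0$ as $\delta\to0$. Finitely many of the neighbourhoods $\{\sup|y-x|<\eta\}$ therefore cover $\TT_{\delta_0}$ for some $\delta_0>0$. Take $\delta_0\le1/2$ so small that $16\delta_0\le\eta$ for each of them.

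For $y\in\TT_{\delta_0}$ on $[0,\infty)$, construct such a $\zeta$ on each window $[jL/2,\,jL/2+L]$. Combine them by a piecewise affine partition of unity with slopes at most $2/L$. The derivatives of the partition contribute at most $4(K+1)\Gamma/L=1/8$. Multiplying the result by $24$ gives \eqref{eq:zeta}.

\emph{Step 2.} Let $\sigma:[0,\infty)\to[0,\sigma_0]$ be Lipschitz with $|\dot\sigma|\le\kappa\sigma$, and put $z=y+\sigma\zeta$. Choose $\kappa>0$ and $\sigma_0\le\delta_0/2$ small, independently of $y$. Taylor's formula then gives $g(z,\dot z)\le g(y,\dot y)-2\sigma$ where $g(y,\dot y)\ge-2\delta_0$, and $g(z,\dot z)\le-\delta_0$ elsewhere.

By \eqref{eq:intersection}, we can choose $T_0$ and $0<\delta\le\min\{1/K_1,\sigma_0/4\}$ such that $V\le\sigma_0/2$ on $\AAA_{T_0}(\delta)$. For $\|\psi\|\le\delta$ we get
\begin{equation}\label{eq:push}
(g+\psi)(z,\dot z)\le\max\{(g+\psi)(y,\dot y)-\sigma,\ 0\}.
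\end{equation}

\emph{Step 3.} Suppose $V^\psi(p)\le\sigma_0$. We claim that some $y\in\TT_{\delta_0}$ starts at $p$ and satisfies $g+\psi\le V^\psi(p)$ on $[0,\infty)$. Follow an optimal arc for $V^\psi$ for a short fixed time, restart with an optimal arc from the point reached, and repeat. On each piece, both $g+\psi$ and $V^\psi$ are at most the value of $V^\psi$ at the beginning of the piece. If the pieces are short enough, $g+\psi\le V^\psi(y)+\delta$. Hence $g\le V(y)+3\delta$ and $V(y)\le\sigma_0+\delta$, which proves the claim.

Now let $p\in\AAA^{\psi'}$ and $\ee=\sup|\psi-\psi'|$. Then $V^\psi(p)\le\ee\le\sigma_0$. Apply \eqref{eq:push} to this arc with $\sigma\equiv\ee$. We find that $z(0)\in\AAA^\psi$ and $|z(0)-p|\le K_1\ee$. This is \eqref{eq:L}.

\emph{Step 4.} Let $T\ge T_0$ and $p\in\AAA_T^\psi\setminus\AAA^\psi$. Let $y$ start at $p$ and satisfy $g+\psi\le0$ on $[0,T]$. It never meets $\AAA^\psi$, so $V(y)\ge-\delta$ and $g\le V(y)+2\delta$. For $t\le T_1\triangleq T-T_0$ we have $y(t)\in\AAA_{T_0}(\delta)$, and so $V(y(t))\le\sigma_0/2$.

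After time $T_1$, replace $y$ by the arc of Step 3 starting at $y(T_1)$. The resulting arc belongs to $\TT_{\delta_0}$. It satisfies $g+\psi\le0$ before $T_1$, and $g+\psi\le\sigma_0$ afterwards. Apply \eqref{eq:push} with
$$\sigma(t)=\sigma_0\min\{1,\ e^{\kappa(t-T_1)}\}.$$
Then $z(0)\in\AAA^\psi$ and $|z(0)-p|\le K_1\sigma_0e^{-\kappa T_1}$. This is \eqref{eq:E}.
\end{proof}

\section{Generic Stability}\label{sec:generic}

We come to the main result.

\begin{thm}\label{thm:main}
Assume (A1)--(A3). The potentials $\phi$ for which $g+\phi$ is stable form an open and dense subset of $\PP$.
\end{thm}

The proof needs two lemmas. The first flattens $G_0$ along the drift.

\begin{lem}\label{lem:flatten}
If $\nabla h\ne0$ on $G_0$, there are smooth potentials $\phi$ of arbitrarily small norm such that $g+\phi$ is shallow.
\end{lem}

\begin{proof}
Fix a compact neighbourhood $W$ of $G$. There is $\gamma>0$ such that, for all potentials $\phi$ of small norm, the set $\{h=\phi\}$ lies in the interior of $W$ and $|\nabla(h-\phi)|>\gamma$ on it. So the number $a\triangleq b^2/(2\beta)$ of Definition~\ref{def:shallow} can be fixed before $\phi$ is chosen.

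Let $Q$ be smooth, compactly supported, and equal to $X^2h/((X^2h)^2+a^2)$ on $W$. With $\Psi(r)=1-e^{-r^2/2}$, put
$$\phi=\ee^2\,Q\,\Psi(Xh/\ee).$$
Since $\Psi$ and $\Psi'$ are bounded, $\|\phi\|=O(\ee)$. Writing $r=Xh/\ee$, we find
$$X(h-\phi)=\Theta\cdot Xh,\qquad \Theta=1-Q\,(X^2h)\,e^{-r^2/2}-\ee\,(XQ)\,\frac{\Psi(r)}{r}.$$
The function $\Psi(r)/r$ is smooth and bounded, and vanishes at $0$. On $W$, the function $Q\,X^2h$ is nonnegative and its maximum is less than $1$. So $\Theta>0$ on $W$ for small $\ee$, and $X(h-\phi)$ vanishes in $W$ exactly where $Xh$ does. At those points,
\[
X^2(h-\phi)=\Theta\,X^2h=\frac{a^2\,X^2h}{(X^2h)^2+a^2}\le\frac a2.\qedhere
\]
\end{proof}

The second lemma says that, at a typical level, an adjoint on the barrier cannot decay exponentially in the past while growing at most at the same rate in the future.

\begin{lem}\label{lem:nodecay}
Let $g$ be shallow and satisfy \eqref{eq:holder} at $c=0$, and let $0<\ee\le\gamma/4$. Then $|\lambda|e^{-\ee\tau}$ is unbounded on every complete barrier extremal.
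\end{lem}

\begin{proof}
Suppose it is bounded on one of them. We may assume that $0$ is in its interval, with $\tau(0)=0$ and $|\lambda(0)|=1$. Proposition~\ref{pr:collar} gives
\begin{equation}\label{eq:both}
|\lambda|\le C\,h^\beta e^{\ee\tau}.
\end{equation}
In particular $\lambda\to0$ as $\tau\to-\infty$. For small $m>0$, let $s<0$ be the last time before $0$ at which $|\lambda|=m$. On $[s,0]$ we have $|\lambda|\ge m$, so \eqref{eq:both} implies
$$h\ge\eta\triangleq m^{1/\beta}/C\ \text{ on }[s,0],\qquad |s|\le C|\tau(s)|\le L\triangleq C\log(1/m).$$
Put $\sigma=\theta\eta^2/L$, where $\theta>0$ is a small constant, and
$$\xi(t)=m\sigma\Big(1+\frac{t-s}{L}\Big)\frac{\lambda(t)}{|\lambda(t)|^2},\qquad s\le t\le0.$$
Then $|\xi|\le2m\sigma/|\lambda|$ and $|\dot\xi|\le Cm\sigma/(|\lambda|\sqrt\eta)$. Using $m\le|\lambda|$ in \eqref{eq:variation},
$$g(x+\xi,\dot x+\dot\xi)\le\frac{m\sigma}{|\lambda|}\Big(-\frac{\sqrt\eta}{C_1L}+\frac{C\sigma}{\eta}\Big)\le0.$$
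So $x+\xi$ is feasible. It starts at $p=x(s)+\sigma\nu(s)$ and ends within $2m\sigma$ of $x(0)\in\AAA$. As $V$ is locally Lipschitz, $V(p)\le Cm$. By \eqref{eq:holder}, the distance from $p$ to $\AAA$ is at most $Cm^{1/(n+1)}$.

On the other hand, the extremal is maximal and $h(x(s))\ge\eta$, so it is defined on $[s-\theta_0\eta,s]$. By Lemma~\ref{lem:balls}(ii), the distance from $p$ to $\AAA$ equals $\sigma$. Thus
$$\frac{m^{2/\beta}}{\log(1/m)}\le C\,m^{1/(n+1)}.$$
Since $2/\beta<1/(n+1)$, this fails for small $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Openness is immediate from Definition~\ref{def:stable}. We prove density.

\emph{Step 1: preparation.} Approximate a given potential by a smooth one. Add a small constant so that $\nabla h\ne0$ on $G_0$, and apply Lemma~\ref{lem:flatten}. Then add a small constant supplied by Lemma~\ref{lem:levels}, which preserves shallowness. We may thus assume that $g$ is shallow and nondegenerate, and satisfies \eqref{eq:holder} at $c=0$. If $\AAA=\emptyset$, Proposition~\ref{pr:criterion} applies, so assume $\AAA\ne\emptyset$.

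Fix $0<\ee\le\min\{\gamma/4,1/4\}$. Suppose, for a contradiction, that $g+\phi$ is not stable for any $\phi$ with $\|\phi\|\le4\ee$.

\emph{Step 2: the perturbation.} Let $\chi:\RR^n\to[0,1]$ be smooth, with compact support in $G_-$. Choose $0<r\le1$ such that $r|\nabla\chi|\le1$ and $2\ee r\le h$ on the support of $\chi$. Let $d$ be the distance to $\AAA$, and let $d_k$ be a mollification of $\min(d,r)$ with a nonnegative kernel of radius $k^{-2}$. Put
$$g_k\triangleq g+\ee\chi d_k-c_k.$$
Here $c_k\in(1/k,2/k)$ is chosen, by Lemma~\ref{lem:levels}, so that $g_k$ is nondegenerate. For large $k$ we have $\|g_k-g\|\le4\ee$. By Proposition~\ref{pr:criterion}, $g_k$ has a critical extremal $(x_k,\lambda_k)$.

Let $V_k$ be the value function of $g_k$. It vanishes along $x_k$. Since $g_k\ge g-c_k$, the arc $x_k$ lies in $\AAA(c_k)$, so $d(x_k)\to0$ uniformly. Admissible arcs of $g$ stay in $\AAA$, where $d_k\le k^{-2}$. Hence $V_k\le-1/(2k)$ on $\AAA$. The $V_k$ are uniformly locally Lipschitz, so
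\begin{equation}\label{eq:outside}
d(x_k(t))\ge\frac1{Ck}>k^{-2}\qquad\text{for all $t$ and all large }k.
\end{equation}

\emph{Step 3: the limit $k\to\infty$.} Translate time and rescale so that $|\lambda_k|\le1$ and $|\lambda_k(0)|\ge1/2$. By Proposition~\ref{pr:collar} with $\omega=0$ and Remark~\ref{rem:local}, $h(x_k(0))$ is bounded away from $0$. Extend $x_k$ by constants outside its interval. Along a subsequence, $x_k\to x$ locally uniformly, and by Step 2 the limit lies in $\DA$. Let $I$ be the component of $\{t:h(x(t))>0\}$ that contains $0$.

On a compact subinterval of $I$, the extremals $(x_k,\lambda_k)$ are defined for large $k$, and $|\dot\lambda_k|\le C|\lambda_k|$. We may therefore assume that $\lambda_k\to\bar\lambda$ locally uniformly on $I$, with $0<|\bar\lambda|\le1$. Since $g_k-g\to0$ along $x_k$, we have $\dot x_k\to\dot x=\hat u(x,\bar\lambda)$. By Lemma~\ref{lem:pmp}, $x$ is on $I$ the state component of a barrier extremal of $g$, whose unit adjoint is $\nu=\bar\lambda/|\bar\lambda|$. This extremal is maximal. It is complete, because the inequality of Lemma~\ref{lem:ends}(iii) near $G_0$ passes to the limit by Remark~\ref{rem:local}.

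By \eqref{eq:outside}, $\nabla d_k(x_k(t))$ is an average of values of $\nabla d$ at points outside $\AAA$ that tend to $x(t)$. By Corollary~\ref{cor:normal}, it converges to $\nu(t)$ for every $t\in I$. Also $d_k(x_k)\nabla\chi(x_k)\to0$. Dominated convergence in the adjoint equation of $g_k$ gives
$$\frac{d\bar\lambda}{d\tau}=-|\bar\lambda|\,(g_x+\ee\chi\nu)=-|\bar\lambda|\,g_x-\ee\chi\bar\lambda.$$
Hence $\lambda=\bar\lambda\exp(\ee\int\chi\,d\tau)$ solves \eqref{eq:tau}. We have shown that, for every $\chi$ as above, $g$ has a complete barrier extremal on which
\begin{equation}\label{eq:weighted}
|\lambda|\exp\Big(-\ee\int\chi(x)\,d\tau\Big)
\end{equation}
is bounded.

\emph{Step 4: removal of the cut-off.} Apply this to functions $\chi_j$ equal to $1$ on $\{h\ge1/j\}$. Translate time and rescale so that \eqref{eq:weighted}, with the integral taken from time $0$, is at most $1$ everywhere and at least $1/2$ at time $0$. Proposition~\ref{pr:collar}, with $\omega=\ee\chi_j$, bounds $h$ at time $0$ from below independently of $j$.

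All these extremals solve the same smooth differential equation, so a subsequence converges to a maximal extremal, locally uniformly on the interval of the latter. The limit lies in $\DA$. It satisfies $|Xh|\le C_0\sqrt h$, so it is complete. Finally $|\lambda|e^{-\ee\tau}\le1$ along it, where $\tau(0)=0$. This contradicts Lemma~\ref{lem:nodecay}.
\end{proof}

Stability is defined through potentials, but it controls arbitrary perturbations.

\begin{cor}\label{cor:main}
Let $g$ be stable, with $\AAA\neq\emptyset$. There are $\delta,C,\kappa,T_0>0$ such that \eqref{eq:headline} holds for $T_0\le T\le\infty$ and every function $g'(x,u)$ with $\sup|g'-g|\le\delta$. No smoothness or convexity is required of $g'$. Moreover $\AAA=\cl(\Int(\AAA))$.
\end{cor}

\begin{proof}
With $\ee=\sup|g'-g|$ we have $\AAA(-\ee)\subset\AAA'_T\subset\AAA_T(\ee)$. Apply \eqref{eq:L} and \eqref{eq:E} to constant potentials. For the last assertion, note that $\AAA(-\ee)\subset\Int(\AAA)$ and $\AAA\subset\AAA(-\ee)+C\ee\BB$ for all small $\ee>0$.
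\end{proof}

Thus the isolated trajectories left open in \cite[Section 5]{EL} do not occur for generic constraints in our class.

We also obtain an error bound for a scheme of the type considered in \cite{SP}. Given a time step $\Delta$, draw an arrow $p\to p'$ between points of $\Delta^2\ZZ^n$ when $g(p,(p'-p)/\Delta)\le\Gamma_0\Delta$. Let $S_N$ be the set of grid points at which a path of $N$ arrows starts.

\begin{cor}
Let $g$ be stable, with $\AAA\neq\emptyset$, and fix a large enough $\Gamma_0$. For small $\Delta$ and $N\Delta\ge T_0$,
$$d_H(S_N,\AAA)\le C\,(\Delta+e^{-\kappa N\Delta}).$$
\end{cor}

\begin{proof}
Sample an admissible arc at the times $j\Delta$ and round to the grid. By Jensen's inequality in $u$, the result is a path if $\Gamma_0$ is large. Hence $\AAA\subset S_N+C\Delta^2\BB$. Conversely, the polygonal arc through a path satisfies $g\le C\Delta$, so $S_N\subset\AAA_{N\Delta}(C\Delta)$. Now use Corollary~\ref{cor:main}.
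\end{proof}

\section{Final Conditions for the Barrier Equation}\label{sec:equation}

The next theorem applies to every smooth stable constraint. By Theorem~\ref{thm:main}, such constraints are obtained from a dense set of potentials.

\begin{thm}\label{thm:barrier}
Assume (A1)--(A3), and suppose that
\begin{equation}\label{eq:calm}
\AAA(c)\subset\AAA+Cc\,\BB\qquad\text{for all small }c>0.
\end{equation}
Let $x$ be an admissible arc starting on the barrier, and let $\bar t\in(0,\infty]$ be the first time at which it meets $G_0$. On $[0,\bar t)$ it is the state component of a barrier extremal, with $\lambda\cdot\dot x=0$, and $\tau\to\infty$ as $t\to\bar t$. Moreover
\begin{equation}\label{eq:decay}
|\lambda(t)|\le Ce^{-\kappa(\tau(t)-\tau(s))}|\lambda(s)|,\qquad 0\le s\le t<\bar t,
\end{equation}
with $C,\kappa>0$ independent of the arc. In particular:
\begin{description}
\item[(i)] If $\bar t=\infty$, then $\lambda(t)\to0$ exponentially in $t$.
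\item[(ii)] If $\bar t<\infty$ and $z=x(\bar t)$, then $\nabla\tg(z)\ne0$ and $X\tg(z)=0$. As $t\to\bar t$,
$$\lambda(t)\to0,\qquad \frac{\lambda(t)}{|\lambda(t)|}\to\frac{\nabla\tg(z)}{|\nabla\tg(z)|}.$$
\end{description}
\end{thm}

\begin{proof}
The first assertions follow from Lemma~\ref{lem:pmp}, Corollary~\ref{cor:normal} and Lemma~\ref{lem:ends}(i)--(ii).

Fix $0<s<t<\bar t$, and put $\xi(r)=(\int_r^t\mu)\,\lambda(r)/|\lambda(r)|^2$ on $[s,t]$. By \eqref{eq:variation}, the arc $x+\sigma\xi$ satisfies $g\le\sigma+O(\sigma^2)$ as $\sigma\downarrow0$, and it ends at $x(t)\in\AAA$. By Lemma~\ref{lem:balls}(ii), it starts at distance $\sigma\int_s^t\mu/|\lambda(s)|$ from $\AAA$. So \eqref{eq:calm} gives
$$J(s)\triangleq\int_s^{\bar t}\mu\le C|\lambda(s)|.$$
Since $dJ/d\tau=-|\lambda|\le-J/C$, the function $J$ decays exponentially in $\tau$. Also $\int_s^{\bar t}|\lambda|\,d\tau<\infty$ and $\tau\to\infty$, so $\liminf|\lambda|=0$ at $\bar t$. Therefore $\lambda(s)=\int_s^{\bar t}\mu g_x$ and $|\lambda|\le CJ$. This proves \eqref{eq:decay}, and (i) follows because $\varrho$ is bounded.

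If $\bar t<\infty$, then $g_x\to\nabla\tg(z)$ by \eqref{eq:basic}, so $\lambda/J\to\nabla\tg(z)$. This limit is nonzero because $J\le C|\lambda|$. Finally $X\tg(z)=0$ by Lemma~\ref{lem:ends}(i).
\end{proof}

\begin{rem}
In (ii), the final condition $\lambda(\bar t)=\nabla\tg(z)$ of \cite{EL} holds for the direction of the adjoint, while the adjoint itself tends to zero.
\end{rem}

\begin{cor}\label{cor:equiv}
Assume (A1)--(A3), and let $g$ be nondegenerate. The following are equivalent: $g$ is stable; \eqref{eq:calm} holds; there is no critical extremal.
\end{cor}

\begin{proof}
Stability implies \eqref{eq:calm}. Every final portion of a complete barrier extremal extends to an admissible arc. So, under \eqref{eq:calm}, its adjoint satisfies \eqref{eq:decay} and is unbounded as $\tau\to-\infty$. The remaining implication is Proposition~\ref{pr:criterion}.
\end{proof}

\section{Examples}\label{sec:examples}

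\subsection{Navigation in a Current}
Let $g=|u-X(x)|^2-h(x)$, where $X$ and $h$ are smooth and $h\to-\infty$ at infinity. This describes a vehicle in a current $X$, with maximal relative speed $\sqrt{h(x)}$. A potential changes only $h$. Theorem~\ref{thm:main} thus gives stability for every current, chaotic or not, after a $C^1$-generic perturbation of $h$.

\subsection{Sharpness of the Rates}
Take $g=|u-x|^2+|x|^2-2$. At radius $r$, the least radial velocity allowed at level $c$ is $r-\sqrt{2+c-r^2}$. Hence $\AAA(c)$ is the ball of radius $\sqrt{1+c/2}$, and $g$ is stable by Corollary~\ref{cor:equiv}. The barrier is the unit sphere. Its curves are constant and never reach $G_0=\{|x|=\sqrt2\}$, and $\dot\lambda=-2\lambda$ along them.

The function $r-\sqrt{2-r^2}$ has derivative $2$ at $r=1$, so $d_H(\AAA_T,\AAA)$ is comparable to $e^{-2T}$. For stable constraints, neither the linear nor the exponential form of \eqref{eq:headline} can therefore be improved.

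\subsection{An Unstable Constraint}
Take $n=1$ and $g=(u-1)^2+x^2-1$. All admissible velocities are nonnegative, and the least is $1-\sqrt{1-x^2}$. So $\AAA=[-1,0]$, and the right endpoint of $\AAA_T$ is asymptotic to $2/T$. The right endpoint of $\AAA(c)$ is $\sqrt c$ for $c>0$, and $\AAA(c)$ is empty for $c<0$. The constant arc $x\equiv0$, with a constant adjoint, is a critical extremal.

\section{Conclusion}\label{sec:conclusion}

For smooth, fully actuated control-affine systems with one smooth, coercive, strongly convex mixed constraint, a $C^1$-generic potential makes the admissible set Lipschitz stable and its finite horizon approximations exponentially convergent. When the resulting constraint is smooth, every barrier curve satisfies a final condition, either on $G_0$ or at infinity.

The proof uses the assumptions in two essential places. Full actuation and smoothness of the constraint give the tangent balls of Lemma~\ref{lem:balls}. The shrinking of the control set like $\sqrt h$ gives the high order vanishing in Proposition~\ref{pr:collar}. We make no claim for underactuated systems, for several constraints, or for pure state constraints. Both perturbations are small only in $C^1$, so density in finer topologies remains open. The constants come from compactness arguments and are not explicit.

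\appendix

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

We separate convex sets in $L^\infty$, as is classical for mixed constraints (see the discussion in \cite{DO}), and then localise the multiplier in time. Suppose that, for every integer $k\ge1$, the conclusion fails with $K=k$ for an arc $x_k\in\TT_0$ on $[0,L_k]$, where $L_k\ge1$. We construct a critical extremal. In Steps 1 and 2 we omit the index $k$, and evaluate $g$, $h$ and their derivatives along the arc.

\emph{Step 1: multipliers.} The functions $1+Mg+g_x\cdot\xi+g_u\cdot\dot\xi$, with $M\ge0$ and $\xi$ an arc such that $|\xi|\le k$, form a convex subset of $L^\infty(0,L)$. It misses the open cone of functions with negative essential supremum. By the Hahn--Banach theorem, some positive functional $\ell$ on $L^\infty$ with $\ell(1)=1$ is nonnegative on it. As $g\le0$, this gives
$$\ell(|g|)=0,\qquad |\ell(g_x\cdot\xi+g_u\cdot\dot\xi)|\le\sup|\xi|/k.$$
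By the Riesz theorem there are, on $[0,L]$, a probability measure $m$ and vector measures $\pi$, $\vartheta$ such that, for continuous $\varphi$ and arcs $\xi$,
$$\ell(\varphi)=\int\varphi\,dm,\quad \ell(g_x\cdot\xi)=\int\xi\cdot d\pi,\quad \ell(g_x\cdot\xi+g_u\cdot\dot\xi)=\int\xi\cdot d\vartheta.$$
The total variation of $\vartheta$ is at most $1/k$. Taking $\xi$ constant shows that $\pi-\vartheta$ has total mass zero. So $\lambda(t)\triangleq(\pi-\vartheta)((t,\infty))$ vanishes outside $[0,L]$, and $d\lambda=\vartheta-\pi$. Taking $\xi(t)=\int_0^tv$ gives
\begin{equation}\label{eq:appv}
\ell(g_u\cdot v)=-\int\lambda\cdot v\,dt\qquad\text{for all }v\in L^\infty.
\end{equation}
From \eqref{eq:basic} and the positivity of $\ell$ we obtain, as inequalities between measures,
\begin{equation}\label{eq:appineq}
|\lambda|\,dt\le C_1\sqrt h\;m,\qquad |\pi+\nabla h\;m|\le C_1\sqrt h\;m.
\end{equation}

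Let $\varphi$ be bounded and measurable, supported in a compact subset of $\{t\in[0,L]:h>0\}$. The function $v=\varphi\,g_u/(|g_u|^2+|g|)$ is bounded by \eqref{eq:basic}. Since $\ell(|g|)=0$, we have $\ell(g_u\cdot v)=\ell(\varphi)$. By \eqref{eq:appv}, $\ell$ is therefore given on $\{h>0\}$ by a density $\mu\ge0$. On that set, a.e.,
\begin{equation}\label{eq:appreg}
\mu g=0,\qquad\lambda=-\mu g_u,\qquad \pi=\mu g_x\,dt,\qquad m=\mu\,dt\le C_1\frac{|\lambda|}{\sqrt h}\,dt.
\end{equation}

\emph{Step 2: localisation.} For $j\in\ZZ$, put $I_j=[j,j+1)$, $a_j=m(I_j)$ and
$$b_j=\sum_ie^{-|i-j|/\sqrt k}\,\big(|\vartheta|(I_i)+a_i/k\big)>0.$$
Then $\sum a_j=1$, $\sum b_j\le C/\sqrt k$, and $|\vartheta|(I_i)\le b_i\le e^{|i-j|/\sqrt k}b_j$. Choose $j$ to maximise $a_j/b_j$. The maximum is at least $\sqrt k/C$. Translate time so that $j=0$, and divide all multipliers by $a_j$. We obtain
\begin{equation}\label{eq:apploc}
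m(I_0)=1,\qquad m(I_i)\le e^{|i|/\sqrt k},\qquad |\vartheta|(I_i)\le\frac{C}{\sqrt k}\,e^{|i|/\sqrt k}.
\end{equation}
By \eqref{eq:appineq}, the integral of $|\lambda|$ over $I_i$ and the variation of $\lambda$ on $I_i$ are at most $Ce^{|i|/\sqrt k}$. The same bound then holds for $|\lambda|$ on $I_i$.

\emph{Step 3: the limit.} Extend each $x_k$ by constants, and pass to a subsequence. The translated intervals converge to a closed interval $J$ of length at least $1$. The arcs converge locally uniformly to an arc $x$, whose restriction to $J$ is in $\TT_0$. The measures $m_k$ and $\pi_k$ converge vaguely to $m$ and $\pi$, and $m\ne0$ by \eqref{eq:apploc}. By Helly's theorem, $\lambda_k$ converges a.e. to a function $\lambda$ of locally bounded variation. This function is bounded on $\RR$, vanishes outside $J$, and satisfies $d\lambda=-\pi$. The inequalities \eqref{eq:appineq} persist, and so does the last inequality of \eqref{eq:appreg} on the open set $\Omega=\{t:h(x(t))>0\}$.

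Suppose $\lambda=0$ a.e. Then $\pi=0$ and $m(\Omega)=0$. Off $\Omega$, \eqref{eq:appineq} gives $\nabla h\;m=0$. Since $\nabla h\neq0$ on $G_0$, it follows that $m=0$, which is false. Moreover $\lambda=0$ a.e. off $\Omega$, by \eqref{eq:appineq}. So $\lambda$ is not identically zero on some component $I$ of $\Omega$.

On $I$ we have $|d\lambda|\le C|\lambda|h^{-1/2}dt$. By Gronwall's lemma, $\lambda$ is continuous and nowhere zero there, and in particular $I\subset J$. On compact subintervals of $I$ we have $|d\lambda_k|\le C\,dt+|\vartheta_k|$, so $\lambda_k\to\lambda$ uniformly. Then \eqref{eq:appreg} gives $\dot x_k=\hat u(x_k,\lambda_k)$ and $\mu_k=|\lambda_k|/|g_u|$, and both converge uniformly. Thus $(x,\lambda)$ is a maximal extremal on $I$. Along it $0=g\le V(x)\le0$, so it lies in $\{V=0\}=\DA$.

It remains to prove completeness. Let $t_*$ be a finite end of $I$, and let $z=x(t_*)\in G_0$. If $t_*$ is interior to $J$, then $Xh(z)=0$ by Lemma~\ref{lem:ends}(i). Otherwise $\lambda$ vanishes beyond $t_*$. By \eqref{eq:appineq}, its jump at $t_*$ is parallel to $\nabla h(z)$. Its limit from within $I$ is therefore $\alpha\nabla h(z)$ for some $\alpha\in\RR$. Since $\lambda\cdot\dot x=0$ by Corollary~\ref{cor:normal}, and $\dot x\to X(z)$, we get $\alpha\,Xh(z)=0$.

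In every case Lemma~\ref{lem:ends}(ii) applies, so the extremal is complete. Its adjoint is bounded, so it is critical, contrary to the hypothesis. \qed

\end{document}
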